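# A Square-Root Law for Opponent-Aware Basin Entry in Multi-Agent Policy Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a local alignment condition, an opponent-aware correction of strength $\lambda$ is known to enlarge a certified ball around a stable Nash equilibrium by order $\lambda$. A larger certificate, however, need not mean a larger basin. We determine how Meta-MAPG moves the true basin in smooth stochastic games whose basin boundary is formed by stable manifolds of hyperbolic saddles. If all payoffs increase through these saddles toward the target and the step size is small, a suitably stopped unroll expands the basin by order $\sqrt\lambda$ and loses no initialisation. The equilibrium itself moves by less than any power of $\lambda$. No schedule of unroll lengths achieves a larger order. We also give an asymptotic formula for the gain, in which only peer learning contributes, and a finite-horizon guarantee for sampled updates. The results cover Stag Hunt. An explicit game shows that local alignment is neither necessary nor sufficient for a gain.

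## 1 Introduction

Shcherbinin et al. (2026) asked whether Meta-MAPG (Kim et al., 2021) reaches a preferred equilibrium more often than ordinary policy gradient (PG). Their main result, Proposition 2 of that paper, assumes that the symmetrised Jacobian of the correction is negative definite at the target, written $\mu_M>0$. For small shaping strength $\lambda$, the radius of a certified ball then grows by order $\lambda$ while its centre moves by $O(\lambda)$. Such a ball may lie deep inside the PG basin, in which case enlarging it rescues no initialisation. We ask by how much the true basin can be enlarged, and what decides the direction of the change.

Both answers come from the saddles on the basin boundary. Near the boundary, the Jacobian of a long unroll is almost of rank one. Each agent's peer term then points along that agent's block of the boundary normal, weighted by one number: the derivative of its payoff in the saddle's unstable direction. When these numbers are positive and the step size is small, we obtain an expansion of order $\sqrt\lambda$. We prove that this order is optimal and that it requires unrolls of length at least of order $\log(1/\lambda)$. No potential, symmetry or monotonicity structure is assumed.

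The gain survives sampling and is realised within $O(\log(1/\lambda))$ updates. In symmetric two-action coordination games our hypotheses reduce to one payoff inequality, which holds whenever payoff dominance and risk dominance conflict. We also construct a game in which $\mu_M>0$ for every unroll length and yet peer learning lowers the entry probability. A theorem about true basins therefore needs a different hypothesis from local alignment.

## 2 Related Work

**Basins of learning dynamics.** Giannou et al. (2022) prove local convergence of PG to stable Nash policies. Panageas and Piliouras (2016) compute replicator basins in coordination games, and Hirota (2026) gives payoff-based certificates for replicator basins. The basin-entry question for Meta-MAPG, the shape-then-cool schedule and the proposal that peer learning drives selection are due to Shcherbinin et al. (2026). Theirs is the closest result we know.

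**Opponent-aware learning.** Differentiating through other agents' updates goes back to LOLA (Foerster et al., 2018). Letcher et al. (2019) study fixed points and local stability of such rules, and Bighashdel et al. (2023) analyse LOLA in a two-action common-payoff game. Meulemans et al. (2024) study look-ahead length experimentally. Exploding gradients in long unrolls are usually treated as an obstacle (Metz et al., 2019; Lee et al., 2026). Lorraine et al. (2022) use the fact that trajectory sensitivity peaks on basin boundaries to locate those boundaries. Our stopping rule relies on the same fact.

**Perturbation of invariant manifolds.** The description of basin boundaries by stable manifolds is classical (Chiang et al., 1988). Our boundary estimates are in the spirit of the inclination lemma (Palis and de Melo, 1982), and our gain formula is a sum of Melnikov type (Melnikov, 1963). The contribution here is the payoff criterion and the matching $\sqrt\lambda$ bounds, for a perturbation that becomes unbounded as the unroll grows.

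## 3 Problem Setup

### 3.1 Games and Policy Gradient

Consider a discounted stochastic game with $N\ge2$ agents, joint policy parameter $\phi=(\phi_i)_i\in\mathbb R^d$ and values $V_i(\phi)$. PG iterates the map
$$U(\phi)=\phi+\eta v(\phi),\qquad v=(\nabla_iV_i)_{i=1}^N .$$
We assume throughout:

- **(R)** Each $V_i$ is $C^3$ with bounded derivatives of orders one to three, and $\eta\beta<1/2$, where $\beta=\sup\|Dv\|$.

The smoothness requirement holds for softmax policies in finite games, with or without an entropy bonus. Under (R), $U$ is a $C^2$ diffeomorphism, $U$ and $U^{-1}$ are $2$-Lipschitz, and $\|DU(\phi)^{-1}-I\|\le2\eta\beta$.

### 3.2 True Basins and Their Boundaries

**Definition 1 (Trap).** An open set $O$ is a *trap* if it contains the $r$-neighbourhood of $U(O)$ for some $r>0$, and $\sup_{L\ge0}\sup_{\phi\in O}\|DU^L(\phi)\|<\infty$.

A Nash equilibrium $\phi^*$ is second-order stationary (SOS) if $\langle v(\phi),\phi-\phi^*\rangle\le-\mu\|\phi-\phi^*\|^2$ on a ball about $\phi^*$, for some $\mu>0$. This certified ball is a trap when $\eta<2\mu/\beta^2$. Indeed, on it,
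$$\|U(\phi)-\phi^*\|^2\le(1-2\eta\mu+\eta^2\beta^2)\|\phi-\phi^*\|^2,$$
so orbits converge uniformly to $\phi^*$ and $\|DU(\phi^*)\|<1$. Traps also accommodate equilibria at infinite logits (Section 7.1).

Fix disjoint traps $O^+$ and $O^-$, where $O^+$ is the target. Finite unions of traps are traps, so each may contain several equilibria. The *true basins* are the disjoint open sets $B^\pm=\bigcup_{n\ge0}U^{-n}(O^\pm)$.

**Definition 2 (Gate).** A fixed point $z$ of $U$ is a *gate* if:

- $DU(z)$ has a simple eigenvalue $\Lambda_z>1$, and all its other eigenvalues have modulus below $1$;
- one branch of the unstable curve of $z$ lies in $B^+$ and the other in $B^-$.

Let $e_z$ be the unit eigenvector pointing along the branch in $B^+$. The *payoff slopes* at the gate are
$$w_{z,i}=\langle\nabla V_i(z),e_z\rangle .$$
We drop the subscript $z$ when the gate is fixed.

The one result from dynamics that we import is the stable manifold theorem (Palis and de Melo, 1982, Ch. 2). A hyperbolic fixed point of a $C^2$ diffeomorphism has local stable and unstable $C^2$ discs, tangent to the corresponding spectral subspaces and varying continuously under $C^1$ perturbations of the map. The closed stable disc $S_0$ can be chosen so that $U(S_0)\subset\operatorname{int}S_0$ and its orbits converge uniformly geometrically.

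We call the compact hypersurfaces $U^{-m}(S_0)$, $m\ge0$, *patches*. Each is mapped into its own relative interior, and these interiors exhaust the stable manifold $W^s(z)$.

The initialisation $\phi_0$ has a continuous density $f$ with compact support $K$. Fix a finite set $Z$ of gates, put $\Sigma=\bigcup_{z\in Z}W^s(z)$, and assume that $f>0$ somewhere on $\Sigma$. We use two boundary conditions.

- **(B1)** $K\subset B^+\cup B^-\cup\Sigma$.
- **(B2)** For every $\delta>0$ there is a finite union $S$ of patches such that $\Pr\bigl(\operatorname{dist}(\phi_0,\partial B^+\setminus S)\le r\bigr)\le\delta r$ for all small $r$.

Condition (B1) implies (B2), as shown in Appendix B. Condition (B2) also permits corners where several basins meet, and arbitrary dynamics away from the target basin.

**Definition 3 (Entry probability).** For an algorithm $A$, let $p_{\rm entry}(A,H)=\Pr(\phi_H\in O^+)$. A run *succeeds* if $\phi_n\in O^+$ for all large $n$, and $p(A)$ is the probability of success. The *gain* is
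$$\Delta=p(\text{Meta-MAPG})-p(\text{PG}).$$

## 4 The Meta-MAPG Update at Long Unrolls

### 4.1 Corrections and Schedules

By the chain rule, $\nabla_i(V_i\circ U^L)=v_i+M^{\rm own}_{L,i}+M^{\rm peer}_{L,i}$, where
$$M^{\rm own}_{L,i}=(D_iU^L_i)^\top(v_i\circ U^L)-v_i,\qquad M^{\rm peer}_{L,i}=\sum_{j\ne i}(D_iU^L_j)^\top(\nabla_jV_i\circ U^L).$$
We write $M_L$ for the full correction $M_L^{\rm own}+M_L^{\rm peer}$, the peer-only correction or the own-only correction. In each case
$$\|M_L(\phi)\|\le C\bigl(1+\|DU^L(\phi)\|\bigr).\tag{1}$$
The algorithm is
$$\phi_{n+1}=\phi_n+\eta\bigl(v(\phi_n)+\lambda_nM_{L_n}(\phi_n)+\xi_n\bigr).\tag{2}$$
Here $\xi_n$ is the estimation error, which is zero unless stated otherwise. *Handoff at time $T$* means that $\lambda_n=\lambda$ for $n<T$ and $\lambda_n=0$ afterwards.

**Definition 4 (Stopped unroll).** Let $\Theta>1$. The length $L$ is *stopped at $\Theta$* at the point $\phi$ if $\|DU^j(\phi)\|\le4\Theta$ for all $j\le L$, and either $\|DU^L(\phi)\|\ge\Theta$ or $L\ge(\log\Theta)^2$.

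For example, unroll until the Jacobian norm first reaches $\Theta$, or for $\lceil(\log\Theta)^2\rceil$ steps if that comes first. This rule uses no knowledge of the gates or the target.

### 4.2 The Corrections Near the Boundary

**Proposition 1 (Long unrolls near the boundary).** Let $S$ be a patch of a gate $z$.

1. **Rank-one limit.** There is a nowhere-zero normal field $\ell$ on $W^s(z)$, continuous on patches, such that $\Lambda^{-L}DU^L(\sigma)\to e\,\ell(\sigma)^\top$ uniformly on $S$. It satisfies
$$DU(\sigma)^\top\ell(U\sigma)=\Lambda\ell(\sigma).\tag{3}$$
2. **Peer learning dominates.** As $L\to\infty$ and $\Lambda^L\|h\|\to0$, uniformly in $\sigma\in S$,
$$\Lambda^{-L}DU^L(\sigma+h)\to e\,\ell(\sigma)^\top,\quad \Lambda^{-L}M^{\rm peer}_{L,i}(\sigma+h)\to w_i\ell_i(\sigma),\quad \Lambda^{-L}M^{\rm own}_{L}(\sigma+h)\to0 .$$
3. **Sides and sensitivity.** Put $\nu=\ell/\|\ell\|$. There are $r_0,C>0$ such that, for $\sigma\in S$ and $0<\pm t\le r_0$, the point $\phi=\sigma+t\nu(\sigma)$ lies in $B^\pm$ and
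$$\|DU^L(\phi)\|\le C\min\{\Lambda^L,1/|t|\}\qquad\text{for every }L.$$

Appendix A contains the proof.

## 5 True Basin Entry

### 5.1 A Payoff Condition at the Gates

Call a gate *favourable* if
$$\omega_z:=\min_iw_{z,i}-2\eta\beta\max_iw_{z,i}>0 .$$
This says that every agent's payoff increases through the saddle toward the target, with a margin that vanishes with the step size. If the slopes are equal, it just says that they are positive.

The exact gain involves the weights
$$\kappa_{z,i}=\eta\int_{W^s(z)}\frac{f(\sigma)}{\|\ell(\sigma)\|}\sum_{0\le n<T}\Lambda_z^{-n-1}\bigl\langle\ell_i(U^{n+1}\sigma),\ell_i(U^n\sigma)\bigr\rangle\,d\sigma,$$
where $d\sigma$ is surface measure. They are finite under (B1). Put $\Lambda_*=\max_{z\in Z}\Lambda_z$.

### 5.2 The Square-Root Law

**Theorem 1 (True basin geometry under peer learning).**

1. **Basin expansion.** Assume (B2) and that all gates in $Z$ are favourable. Use the full or peer-only correction, with handoff at a fixed time $1\le T<\infty$. For every sufficiently small $k>0$ there are $c,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, unrolls stopped at $\Theta=k/\sqrt\lambda$ give
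$$\Delta\ge c\sqrt\lambda .$$
Under (B1), moreover, every $\phi_0\in K$ with $\operatorname{dist}(\phi_0,B^+)\le c\sqrt\lambda$ succeeds.

2. **Optimality.** Assume (B1). There are $C,\lambda_0>0$ such that, for $\lambda\le\lambda_0$, any of the three corrections, and any possibly history-dependent choice of $\lambda_n\in[0,\lambda]$ and $L_n$,
$$|\Delta|\le C\sqrt\lambda .$$
If all $L_n\le\bar L$, then also $|\Delta|\le C\lambda\Lambda_*^{\bar L}$.

3. **Exact gain.** Assume (B1). Use a constant length $L$ and handoff at a fixed time $1\le T\le\infty$. As $L\to\infty$ and $\lambda\Lambda_*^{2L}\to0$, both the full and the peer-only correction give
$$\Delta=\lambda\sum_{z\in Z}\Lambda_z^L\Bigl(\sum_{i=1}^N\kappa_{z,i}w_{z,i}+o(1)\Bigr).$$
The own-only correction gives $\Delta=o(\lambda\Lambda_*^L)$.

4. **Fixed-point shift.** Let $\phi^*$ be SOS with $\eta<2\mu/\beta^2$. There are a ball about $\phi^*$ and constants $\theta\in(0,1)$, $C$ and $\lambda_0>0$, all independent of $L$, with the following property. For $\lambda\le\lambda_0$, the field $v+\lambda M_L$ has a unique zero $\phi^*_\lambda$ in the ball, this zero attracts the ball, and
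$$\|\phi^*_\lambda-\phi^*\|\le C\lambda\theta^L .$$

Appendix B contains the proof.

The exponent reflects a balance. At distance $t$ from the boundary, PG repels at a rate of order $t$. By Proposition 1, no unroll can push back by more than order $\lambda/t$. The two are comparable at $t\asymp\sqrt\lambda$.

Part 3 needs no sign assumption. With a single gate and $\sum_i\kappa_iw_i>0$, it shows that a constant length $L=\log(1/\lambda)/(2\log\Lambda)-O(1)$ already attains order $\sqrt\lambda$. In common-payoff games, $\nabla V_i(z)=v(z)=0$, so the leading term vanishes.

Near $\phi^*$, a stopped unroll has length at least $(\log\Theta)^2$. The shift in part 4 is then smaller than any power of $\lambda$, while the boundary moves by order $\sqrt\lambda$.

## 6 Finite Horizons and Sampled Updates

The gain also holds for the finite-time quantity $p_{\rm entry}$, with or without cooldown. The errors need not be unbiased or independent.

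**Proposition 2 (Finite-horizon entry).** Assume (B1) and that all gates in $Z$ are favourable. Use the full or peer-only correction, handoff at $1\le T\le\infty$, and unrolls stopped at $k/\sqrt\lambda$. For every sufficiently small $k$ there are $c,C,\lambda_0>0$ such that the following holds. If $0<\lambda\le\lambda_0$, $H\ge C\log(1/\lambda)$, and the errors of both algorithms satisfy $\mathbb E\|\xi_n\|^2\le c\lambda^{3/2}/H$ for $n<H$, then
$$p_{\rm entry}(\text{Meta-MAPG},H)\ge p_{\rm entry}(\text{PG},H)+c\sqrt\lambda .$$

Appendix C contains the proof.

## 7 Examples

### 7.1 Peer learning favours cooperation in Stag Hunt

Consider a symmetric one-shot game with actions $C,D$ and payoffs $r_{CC},r_{CD},r_{DC},r_{DD}$, listing the agent's own action first. Assume that $a=r_{CC}-r_{DC}$ and $b=r_{DD}-r_{CD}$ are positive. Agent $i$ plays $C$ with probability $p_i=1/(1+\exp(-\phi_i))$. The only finite zero of $v$ is a saddle, so a theorem about finite SOS equilibria does not apply to this parametrisation.

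**Proposition 3 (Coordination games).** For large $\varrho$, the sets $O^+=\{\min_i\phi_i>\varrho\}$ and $O^-=\{\max_i\phi_i<-\varrho\}$ are traps. The mixed equilibrium $p^*=b/(a+b)$ is a gate, (B1) holds for every $K$, and
$$w_1=w_2=\frac{p^*(1-p^*)}{\sqrt2}\,(r_{DC}-r_{CD}).$$

Appendix D contains the proof.

The best achievable gain for $(C,C)$ therefore has order exactly $\sqrt\lambda$ whenever $r_{DC}>r_{CD}$. Since
$$r_{DC}-r_{CD}=(r_{CC}-r_{DD})+(b-a),$$
this covers every Stag Hunt in which $(C,C)$ is payoff dominant and $(D,D)$ is risk dominant. It agrees qualitatively with the experiments of Shcherbinin et al. (2026), where no grid cell is lost and own learning alone has no effect. If $r_{DC}<r_{CD}$, exchanging the traps shows that the same algorithm favours $(D,D)$, even when $(C,C)$ is payoff dominant.

### 7.2 Local alignment does not determine the sign

The alignment constant of Shcherbinin et al. (2026) is $\mu_M=-\lambda_{\max}\bigl((J+J^\top)/2\bigr)$, where $J=DM_L(\phi^*)$. We use its peer-only version, which their proof explicitly allows. For $\varsigma\in\{+1,-1\}$, let
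$$V_1(x,y)=\tfrac12\sin^2x+\delta\cos x\sin^2y+\varsigma\sin y,$$
$$V_2(x,y)=\cos y-\delta\sin x\cos^2x\sin y+\sin x-\cos x .$$

**Proposition 4 (Alignment is neither sufficient nor necessary).** Take $\eta=1/10$ and $\delta>0$ small.

1. These are the values of a finite game with smooth policies. The points $(\pm\pi/2,0)$ are SOS Nash equilibria, and $\phi^*=(\pi/2,0)$ Pareto dominates the other.
2. At $\phi^*$, the constant $\mu_M$ has sign $\varsigma$ for every $L\ge1$.
3. Let $O^\pm$ be small certified balls about $(\pm\pi/2,0)$. Let $f(0)>0$, with $K$ contained in the union of $B^+$ and a small ball about $0$. For each $1\le T\le\infty$, every large $L$ and all sufficiently small $\lambda>0$, the peer-only gain $\Delta$ has sign $-\varsigma$.

Appendix E contains the proof.

For $\varsigma=+1$, alignment holds and yet $p_{\rm entry}(\text{Meta-MAPG},H)<p_{\rm entry}(\text{PG},H)$ for all large $H$. This remains true when $f$ is constant and positive around the certified ball, so that a larger ball carries more initial mass.

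## 8 Conclusion and Limitations

Weak opponent-aware shaping can move a basin boundary by order $\sqrt\lambda$, and no further. The leading effect comes from peer learning, and the payoff slopes at the boundary saddles set its direction.

The results are asymptotic in $\lambda$, with constants depending on the game, the step size, the initial law and the handoff time. The inner and outer updates share one constant step size, so the agents model each other correctly. Gates must be hyperbolic and lie at finite parameters. This excludes saddles on faces of the simplex under unregularised softmax, as well as continua of saddles. The lower bound allows corners through (B2), but we have proved the matching upper bound only under (B1).

## Appendix A. Proof of Proposition 1: Long Unrolls Near the Boundary

Throughout the appendices, write $\sigma_n=U^n\sigma$. Uniformly on $S$, we have $\|\sigma_n-z\|\le C\vartheta^n$ for some $\vartheta<1$. Choose a norm $|\cdot|$ in which $A=DU(z)$ has operator norm $\Lambda$, by splitting off $\mathbb Re$ and using an adapted norm on the stable subspace. By (R), $|DU(x)|\le\Lambda(1+C_0|x-z|)$ for some $C_0$.

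### Step 1: The rank-one limit

Let $P_n=\Lambda^{-n}DU^n(\sigma)$ and $\tilde A=A/\Lambda$. Then $P_{n+1}=(\tilde A+E_n)P_n$, with $|\tilde A|=1$ and $|E_n|\le C\vartheta^n$. Hence the $P_n$ are uniformly bounded, and telescoping gives
$$|P_{n+m}-\tilde A^mP_n|\le C\vartheta^n .$$
The powers $\tilde A^m$ converge to a projection onto $\mathbb Re$. So $(P_n)$ is uniformly Cauchy, and its limit has the form $e\,\ell(\sigma)^\top$ with $\ell$ continuous. The chain rule gives (3).

Since $\langle\ell(z),e\rangle=1$, we have $\ell(\sigma_n)\neq0$ for large $n$, and (3) gives $\ell(\sigma)\ne0$. A vector $u$ tangent to $S$ satisfies $DU^n(\sigma)u\to0$, so it is orthogonal to $\ell(\sigma)$. This proves part 1.

### Step 2: Derivative bounds off the patch

We claim that there are $a_0,C>0$ such that
$$\Lambda^L\|h\|\le a_0\quad\Longrightarrow\quad\|DU^L(\sigma+h)\|\le C\Lambda^L,\qquad\|D^2U^L(\sigma+h)\|\le C\Lambda^{2L}.\tag{4}$$
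Put $x_n=U^n(\sigma+h)$ and $\delta_n=|x_n-\sigma_n|$. Then
$$\delta_{n+1}\le\Lambda\bigl(1+C_0|\sigma_n-z|+C_0\delta_n\bigr)\delta_n .$$
Let $Q=\exp\bigl(1+C_0\sup_{\sigma\in S}\sum_n|\sigma_n-z|\bigr)$. Suppose that $\delta_j\le Q\Lambda^j|h|$ for all $j<n$, where $n\le L$. If $a_0$ is small, then
$$C_0\sum_{j<n}\delta_j\le \frac{C_0Q\Lambda^L|h|}{\Lambda-1}\le1 .$$
Multiplying the one-step bounds gives $\delta_n\le Q\Lambda^n|h|$, which closes the induction.

The same product gives $|DU^m(x_n)|\le Q\Lambda^m$ whenever $n+m\le L$. The second-order chain rule then yields
$$|D^2U^L(\sigma+h)|\le C\sum_{n<L}\Lambda^{L-1-n}\Lambda^{2n}\le C'\Lambda^{2L}.$$
This proves (4).

### Step 3: The corrections

Let $L\to\infty$ and $\Lambda^L\|h\|\to0$. By (4),
$$\|DU^L(\sigma+h)-DU^L(\sigma)\|\le C\Lambda^{2L}\|h\|=o(\Lambda^L),\qquad U^L(\sigma+h)\to z .$$
This gives the first limit in part 2. It also gives
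$$\Lambda^{-L}M^{\rm peer}_{L,i}(\sigma+h)\to\ell_i(\sigma)\sum_{j\ne i}\langle e_j,\nabla_jV_i(z)\rangle=w_i\ell_i(\sigma),$$
because $\nabla_iV_i(z)=0$. The scaled own term tends to zero because $v(z)=0$ and $v$ is bounded. This proves part 2.

### Step 4: Sides and sensitivity

For $\phi=\sigma+t\nu(\sigma)$ with $t\ne0$ small, let $m$ be the largest integer with $\Lambda^m|t|\le a_0$. By (4), the points $U^m\phi$ are uniformly bounded.

Take any sequence of pairs $(\sigma,t)$ with $t\to0$ of fixed sign and $U^m\phi\to q$. Along a subsequence, $\Lambda^mt\|\ell(\sigma)\|$ converges to some $u\ne0$ of the same sign. For fixed $j$, apply Taylor's formula to $U^{m-j}$ at $\sigma$ and pass to the limit. Using (4) and part 1, we obtain
$$U^{-j}q=z+\Lambda^{-j}ue+O(\Lambda^{-2j}),$$
with a constant independent of $j$. Thus $q$ lies on the unstable branch in direction $\operatorname{sign}(u)e$.

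The limit points as $t\to0^\pm$ therefore form a compact subset of the open set $B^\pm$. So for $0<\pm t\le r_0$, with $r_0$ small, $U^m\phi$ lies in a fixed compact set $Q^\pm\subset B^\pm$. In particular, $\phi\in B^\pm$.

A fixed iterate of $U$ maps $Q^\pm$ into $O^\pm$, so all $DU^j$ are uniformly bounded on $Q^\pm$. Together with (4), this gives $\|DU^L(\phi)\|\le C\Lambda^{\min(L,m)}$, which proves part 3. $\square$

## Appendix B. Proof of Theorem 1: True Basin Geometry

### Step 1: A signed coordinate

On a thin normal tube over a patch $S$, define
$$\psi\bigl(\sigma+t\nu(\sigma)\bigr)=t\|\ell(\sigma)\|.$$
Then $|\psi|\asymp|t|$, and points of the tube with $\pm\psi>0$ lie in $B^\pm$. In particular, $S\subset\partial B^+$.

**Lemma 1.** Fix $m\ge1$. Let $\phi_0=\sigma+t\nu(\sigma)$ with $\sigma\in S$, and let $\phi_{n+1}=U\phi_n+g_n$. Put $s_n=|t|+\sum_{j<n}\|g_j\|$. Then $\|\phi_n-\sigma_n\|\le2^ns_n$, and uniformly as $s_m\to0$,
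$$\Lambda^{-m}\psi(\phi_m)=\psi(\phi_0)+\sum_{n<m}\Lambda^{-n-1}\langle\ell(\sigma_{n+1}),g_n\rangle+o(s_m).\tag{5}$$

*Proof.* The first bound holds because $U$ is $2$-Lipschitz. The differences $h_n=\phi_n-\sigma_n$ satisfy $h_{n+1}=DU(\sigma_n)h_n+g_n+O(s_m^2)$. Pair this with $\Lambda^{-n-1}\ell(\sigma_{n+1})$, use (3), and sum. This gives (5) with $\langle\ell(\sigma_m),h_m\rangle$ in place of $\psi(\phi_m)$.

Now $\sigma_m$ lies in the compact set $U(S)\subset\operatorname{int}S$. So $\phi_m$ lies in the tube, with base point within $O(s_m)$ of $\sigma_m$ and normal coordinate $\langle\nu(\sigma_m),h_m\rangle+O(s_m^2)$. Uniform continuity of $\ell$ finishes the proof. $\square$

Assume (B1) for the rest of this step and in Steps 2–4. A thin open tube over the interior of a patch meets the complement of $B^+\cup B^-$ only in that patch. These tubes cover the compact set $K\setminus(B^+\cup B^-)$. We can therefore fix patches $S_z$, $z\in Z$, whose interiors contain this set, and give them disjoint tubes.

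The closure of $\partial B^+\setminus\bigcup_zS_z$ misses $B^+$, $B^-$ and the open tubes, so it misses $K$. Hence
$$\operatorname{dist}\Bigl(K,\ \partial B^+\setminus\bigcup_zS_z\Bigr)>0.\tag{6}$$
In particular, (B1) implies (B2).

### Step 2: Outcomes change only in a thin layer

**Lemma 2.** Under (B1) there are $r,R,C,\delta_0>0$ with the following property. Consider any run of (2) with $0\le\lambda_n\le\lambda\le\delta_0$, $L_n\le\bar L\le\infty$ and $\|\xi_n\|\le\zeta\le\delta_0$. Put
$$b_z=R\bigl(\min\{\sqrt\lambda,\lambda\Lambda_z^{\bar L}\}+\zeta\bigr),$$
where the minimum is $0$ if $\lambda=0$.

- (a) Once in $O^+$ or $O^-$, the run stays there.
- (b) If $\phi_m$ lies in the tube of $S_z$ with $b_z<\pm\psi(\phi_m)\le r$, the run enters $O^\pm$ within $C\log(1/|\psi(\phi_m)|)$ further steps.
- (c) If $\phi_0\in K\cap B^\pm$ lies in none of the sets $\{|\psi|<r\}$, the run enters $O^\pm$ within $C$ steps.

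*Proof.* Write $g_n=\eta(\lambda_nM_{L_n}(\phi_n)+\xi_n)$. By (1), $M_L$ is bounded uniformly in $L$ on traps and on compact subsets of $B^\pm$. On such sets $\|g_n\|=O(\delta_0)$. The margin in Definition 1 gives (a).

Next let $Q\subset B^\pm$ be compact, and choose $j$ with $U^jQ\subset O^\pm$. Apply the bound on $g_n$ in a compact neighbourhood of $Q\cup\dots\cup U^jQ$ inside $B^\pm$. For small $\delta_0$, a run from $Q$ stays within $O(\delta_0)$ of its PG orbit for $j$ steps, and so enters $O^\pm$. We call this the compact-set argument.

Suppose now that $b_z<|\psi(\phi_n)|\le r$ and $R\ge1$. Proposition 1(3) gives
$$\|g_n\|\le C\Bigl(\lambda\min\Bigl\{\Lambda_z^{\bar L},\frac1{|\psi(\phi_n)|}\Bigr\}+\zeta\Bigr)\le\frac{C'}{R}\,|\psi(\phi_n)|,$$
with $C'$ independent of $r$ and $R$. By Lemma 1 with $m=1$, we can fix $R$ large and $r<1/2$ small so that
$$\frac{1+\Lambda_z}{2}\le\frac{\psi(\phi_{n+1})}{\psi(\phi_n)}\le2\Lambda_z ,$$
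and so that the tube extends to $|\psi|=2\Lambda_zr$. Within logarithmically many steps, the run reaches the compact set $\{r\le\pm\psi\le2\Lambda_zr\}\subset B^\pm$. The compact-set argument gives (b).

Finally, removing from $K$ the open tubes $\{|\psi|<r\}$ over the $\operatorname{int}S_z$ leaves a compact subset of $B^+\cup B^-$. The compact-set argument gives (c). $\square$

### Step 3: Optimality

Apply Lemma 2 with $\zeta=0$. Meta-MAPG and PG have the same outcome from every start in $K$ outside the layers $\{|\psi|\le b_z\}$. These layers have volume $O(b_z)$, and $f$ is bounded. This proves part 2.

### Step 4: The exact gain

Fix a gate and put $\epsilon=\lambda\Lambda^L$, so that $\epsilon\Lambda^L\to0$ and $b_z\le R\epsilon$. Let $D_w$ be the block-diagonal matrix with blocks $w_iI$. For the own-only correction, take $D_w=0$ instead. Define
$$Y_m(\sigma)=\eta\sum_{n<m}\Lambda^{-n-1}\langle\ell(\sigma_{n+1}),D_w\ell(\sigma_n)\rangle .$$
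These functions are bounded uniformly in $m\le\infty$ and $\sigma\in S_z$.

Fix $\sigma$, $y$ and $m$, and start at the point over $\sigma$ with $\psi(\phi_0)=\epsilon y$. By induction on $n<m$, Lemma 1 and Proposition 1(2) give
$$\|\phi_n-\sigma_n\|=O(\epsilon),\qquad g_n=\eta\epsilon\bigl(D_w\ell(\sigma_n)+o(1)\bigr)\mathbf 1_{n<T}.$$
By (5),
$$\psi(\phi_m)=\epsilon\Lambda^m\bigl(y+Y_{\min(m,T)}(\sigma)+o(1)\bigr).$$
Suppose that $y+Y_T(\sigma)\ne0$. Choose $m$ so that $\Lambda^m(y+Y_{\min(m,T)}(\sigma))$ has the same sign and has modulus above $2R$. Lemma 2(b) then shows that the success indicator converges to $\mathbf 1\{y>-Y_T(\sigma)\}$. For PG the indicator is $\mathbf 1\{y>0\}$.

By Lemma 2, it suffices to integrate the difference of the indicators over $|y|\le\max\{R,\sup|Y_T|\}$. The volume element there is $\epsilon(1+O(\epsilon))\,dy\,d\sigma/\|\ell(\sigma)\|$. By dominated convergence, the gate contributes
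$$\epsilon\Bigl(\int_{S_z}\frac{f(\sigma)Y_T(\sigma)}{\|\ell(\sigma)\|}\,d\sigma+o(1)\Bigr)$$
to $\Delta$. Since $f$ vanishes on $W^s(z)\setminus S_z$, summing over gates proves part 3.

### Step 5: Stopped unrolls push toward the target

This step uses neither (B1) nor (B2). Now put $\epsilon=\lambda\Theta=k\sqrt\lambda$, so that $\epsilon\Theta=k^2$, and let $\omega=\min_z\omega_z>0$. By (1) and Definition 4, at every point of $\mathbb R^d$,
$$\|\lambda M_{L_n}(\phi_n)\|\le C_1\epsilon .\tag{7}$$

**Lemma 3.** Fix a patch $S$ of a favourable gate in $Z$, an integer $m\ge1$ and $R'>0$. Use the full or peer-only correction with unrolls stopped at $\Theta$. For all small $k$ and large $\Theta$, every run with $\phi_0=\sigma+t\nu(\sigma)$, $\sigma\in S$, $|t|\le R'\epsilon$ and $\|\xi_n\|\le\zeta\le\epsilon$ satisfies
$$\Lambda^{-m}\psi(\phi_m)\ge\|\ell(\sigma)\|\bigl(t+\tfrac34\eta\omega\epsilon\bigr)-C_S\zeta,\qquad C_S=\frac{\eta\max_S\|\ell\|}{\Lambda-1}.$$

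*Proof.* All limits are as $k\to0$ and $\Theta\to\infty$. By (7) and Lemma 1, $\|\phi_n-\sigma_n\|=O(\epsilon)$ for $n\le m$.

Let $L'$ be the least integer with $\Lambda^{L'}\min_S\|\ell\|\ge8\Theta$. Then $\Lambda^{L'}\epsilon=O(k^2)$, so Proposition 1(2) gives $\|DU^{L'}(\phi_n)\|>4\Theta$. For $n<\min(m,T)$ it follows that $L_n<L'<(\log\Theta)^2$. Definition 4 then forces $\|DU^{L_n}(\phi_n)\|\ge\Theta$, and hence $L_n\ge\log_2\Theta$. Proposition 1(2) thus applies with $L=L_n$ and gives
$$M_{L_n}(\phi_n)=\|DU^{L_n}(\phi_n)\|\,\bigl(D_w\nu(\sigma_n)+o(1)\bigr).$$
By (3) and $\|DU^{-1}-I\|\le2\eta\beta$, every $\sigma\in S$ satisfies
$$\langle\ell(U\sigma),D_w\nu(\sigma)\rangle=\Lambda\|\ell(\sigma)\|\,\bigl\langle\nu(\sigma),DU(\sigma)^{-1}D_w\nu(\sigma)\bigr\rangle\ge\Lambda\|\ell(\sigma)\|\,\omega .$$
So every shaping term in (5) is nonnegative, and the term with $n=0$ is at least $\eta\epsilon\|\ell(\sigma)\|(\omega-o(1))$. The errors contribute at least $-C_S\zeta$, and the remainder in (5) is $o(\epsilon)$. $\square$

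### Step 6: Basin expansion

Since $U^{-1}$ is $2$-Lipschitz, (7) gives
$$\|U^{-T}\phi_T-\phi_0\|\le R_T\epsilon,\qquad R_T=2^{T+1}\eta C_1 .$$
A run succeeds exactly when $U^{-T}\phi_T\in B^+$. A start in $B^+$ can therefore be lost only if it lies within $R_T\epsilon$ of $\partial B^+$.

Fix a patch $S^1$ with $f>0$ at an interior point. The points over $S^1$ with $-\eta\omega\epsilon/2\le t<0$ lie outside $B^+$. For small $\epsilon$ they have probability at least $2c_1\epsilon$, where $c_1>0$ is a constant. Choose a finite union of patches $S\supset S^1$ by (B2), with $\delta=c_1/R_T$.

Apply Lemma 3 to these patches with $m=T$, $\zeta=0$ and $R'=\max\{R_T,\eta\omega\}$. For small $k$, and then small $\lambda$,
$$\text{every start }\sigma+t\nu(\sigma)\text{ with }\sigma\in S\text{ and }-\eta\omega\epsilon/2\le t\le R_T\epsilon\text{ succeeds.}\tag{8}$$

Suppose that a nearest point $\sigma$ of $\partial B^+$ to $\phi_0$ lies in $S$. Then $\phi_0-\sigma$ is normal to $S$, because $\sigma$ is interior to a larger patch contained in $\partial B^+$. By (8), every lost start must therefore lie within $R_T\epsilon$ of $\partial B^+\setminus S$. This event has probability at most $c_1\epsilon$. The gained starts have probability at least $2c_1\epsilon$, so
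$$\Delta\ge c_1k\sqrt\lambda .$$

Under (B1), also take $S\supset\bigcup_zS_z$. By (6), for small $\epsilon$, every point of $K$ within $R'\epsilon$ of $\partial B^+$ has its nearest boundary points in $S$. Then (8) shows that every point of $K$ within $\eta\omega k\sqrt\lambda/2$ of $B^+$ succeeds. This proves part 1.

### Step 7: The fixed-point shift

Choose a closed ball about $\phi^*$ on which $\|DU\|\le\theta$, with $\theta\in(0,1)$. The ball is forward invariant, and on it
$$\|DU^L\|\le\theta^L,\qquad\|D^2U^L\|\le C\sum_{n<L}\theta^{L-1-n}\theta^{2n}\le C' .$$
Hence $DM_L$ is bounded there uniformly in $L$. Since $v(\phi^*)=0$, we also have $\|M_L(\phi^*)\|\le C\theta^L$.

For small $\lambda$, the map $U+\eta\lambda M_L$ is $(1+\theta)/2$-Lipschitz on the ball and moves its centre by at most $C\eta\lambda\theta^L$. It therefore maps the ball into itself, and the contraction principle proves part 4. $\square$

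## Appendix C. Proof of Proposition 2: Finite-Horizon Entry

Use the patches $S_z$ and the constants $\epsilon=k\sqrt\lambda$ and $c_1$ from Appendix B, taking $S^1$ among the $S_z$. Let $\ell_{\min}$ be the minimum of $\|\ell\|$ over these patches. Put $\zeta=\delta\epsilon$, where $\delta\le1$ is a small constant with $C_{S_z}\delta\le\eta\omega\ell_{\min}/8$ for all $z$.

### Step 1: Bounded errors

Suppose that $\|\xi_n\|\le\zeta$ for $n<H$, and set later errors to zero. By (7), the shaped run is a PG run with errors at most $(C_1+1)\epsilon$. Apply Lemma 2 to it with zero shaping strength, and put $b=R(C_1+1)\epsilon$. Every start in $K\cap B^+$ outside the layers $\{|\psi|\le b\}$ enters $O^+$ within $O(\log(1/\epsilon))$ steps.

For starts in a tube with $t\ge-\eta\omega\epsilon/2$ and $\psi\le b$, Lemma 3 gives
$$\psi(\phi_m)\ge\Lambda_z^m\,\eta\omega\ell_{\min}\,\epsilon/8 .$$
This exceeds $b$ for a fixed large $m$, while $\psi(\phi_m)=O(\epsilon)\le r$. So Lemma 2(b) applies again. For $H\ge C\log(1/\lambda)$, Meta-MAPG is thus in $O^+$ at time $H$ from a fixed set of starts of probability at least $\Pr(\phi_0\in B^+)+2c_1\epsilon$.

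By Lemma 2, PG with errors at most $\zeta$ can enter $O^+$ only from $B^+$ or from the layers $\{|\psi|\le R\zeta\}$. For small $\delta$, these starts have probability at most $\Pr(\phi_0\in B^+)+c_1\epsilon/2$.

### Step 2: Random errors

For each algorithm, Markov's inequality and a union bound give
$$\Pr\Bigl(\max_{n<H}\|\xi_n\|>\zeta\Bigr)\le\frac{c\lambda^{3/2}}{\delta^2k^2\lambda}\le\frac{c_1\epsilon}4$$
when $c$ is small. Subtracting these two probabilities leaves a gap of at least $c_1\epsilon=c_1k\sqrt\lambda$. $\square$

## Appendix D. Proof of Proposition 3: Coordination Games

With $s_i=p_i(1-p_i)$ and $j\ne i$, we have $v_i=s_i\bigl((a+b)p_j-b\bigr)$.

### Step 1: Traps

The partial derivatives are
$$\partial_iv_i=s_i(1-2p_i)\bigl((a+b)p_j-b\bigr),\qquad\partial_jv_i=(a+b)s_is_j .$$
For large $\varrho$, we have $\partial_iv_i\le-|\partial_jv_i|$ on $O^\pm$. Since $1+\eta\partial_iv_i>0$, the $\ell^\infty$ operator norm of $DU$ is at most $1$ there.

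On $O^+$ we also have $U_i(\phi)\ge\phi_i+\eta as_i/2$, and the infimum of the right side over $\phi_i\ge\varrho$ exceeds $\varrho$. So $O^+$ is a trap. The argument for $O^-$ is the same.

### Step 2: All orbits

The only zero $z$ of $v$ has $p_1=p_2=p^*$. If $\phi\ge z$ coordinatewise and $\phi\ne z$, then after one step both coordinates exceed those of $z$. Thereafter $v_i\ge cs_i$ for some $c>0$, so both tend to $+\infty$. Thus $\phi\in B^+$. Likewise, $\phi\le z$ with $\phi\neq z$ implies $\phi\in B^-$.

In each of the two remaining open quadrants, both coordinates move in the direction of $z$. A jump to the opposite open quadrant would require $\eta\|v(\phi)\|>\|\phi-z\|$, which (R) excludes. The orbit therefore either enters one of the two closed quadrants above, or converges monotonically to a zero of $v$, which must be $z$. This proves (B1).

### Step 3: The gate

The eigenvalues of $DU(z)$ are $1\pm\eta(a+b)\bigl(p^*(1-p^*)\bigr)^2$, and the smaller lies in $(1/2,1)$. The unstable curve is the diagonal. So $z$ is a gate with $e=(1,1)/\sqrt2$.

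At $z$, the derivative of $V_i$ in $p_j$ is
$$p^*(r_{CC}-r_{CD})+(1-p^*)(r_{DC}-r_{DD}).$$
Subtract the indifference identity $p^*(r_{CC}-r_{DC})+(1-p^*)(r_{CD}-r_{DD})=0$. What remains is $r_{DC}-r_{CD}$, and multiplying by $p^*(1-p^*)/\sqrt2$ gives $w_i$. $\square$

## Appendix E. Proof of Proposition 4: Alignment Is Neither Sufficient Nor Necessary

### Step 1: The game and its equilibria

Give agent 1 one action of probability $(2+g(x))/16$ for each $g\in\{\sin^2x,\ \cos x,\ \sin x,\ \sin x\cos^2x\}$, and a final action carrying the remaining probability. Do the same for agent 2 with $\{\sin^2y,\ \sin y,\ \cos y\}$. Each listed function, and the constant $1$, is linear in the corresponding action distribution. So $V_1$ and $V_2$ are expected payoffs of a finite game.

The PG field does not depend on $\varsigma$:
$$v_1=\sin x\cos x-\delta\sin x\sin^2y,\qquad v_2=-\sin y-\delta\sin x\cos^2x\cos y .$$
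For small $\delta$ we have $\beta\le2$, so (R) holds.

Since $V_1(x,0)=\frac12\sin^2x$ and $V_2(\pm\pi/2,y)=\cos y\pm1$, both points $(\pm\pi/2,0)$ are Nash equilibria. Their payoffs are $(1/2,2)$ and $(1/2,0)$. At both, $Dv=-I$. Small balls about them are certified with $\mu=1/2$, uniformly in small $\delta$, and are traps. This proves part 1.

### Step 2: Alignment

Put $u=x-\pi/2$. Near $\phi^*$, we have $v=(-u-\delta y^2,\ -y-\delta u^2)$ up to cubic terms. With $\rho=1-\eta$, induction gives, in the coordinates $(u,y)$ and up to cubic terms,
$$U^L=(\rho^Lu-q_Ly^2,\ \rho^Ly-q_Lu^2),\qquad q_L=\eta\delta\sum_{n<L}\rho^{L-1+n}>0 .$$
Also $\partial_yV_1(\phi^*)=\varsigma$ and $\partial_xV_2(\phi^*)=1$. Hence
$$DM_L^{\rm peer}(\phi^*)=-2q_L\operatorname{diag}(\varsigma,1),\qquad\mu_M=2\varsigma q_L .$$
This proves part 2.

### Step 3: The gain

At the origin,
$$Dv=\begin{pmatrix}1&0\\-\delta&-1\end{pmatrix},\qquad e=\frac{(2,-\delta)}{\sqrt{4+\delta^2}} .$$
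For $\delta=0$, the unstable branches run along the $x$-axis into $O^\pm$. Entry into these open sets takes finitely many steps, so it persists for small $\delta$ by continuity of the local unstable curve. Here we apply continuity to a compact arc whose iterates cover the branch. The origin is therefore a gate, and Proposition 1(3) gives (B1) for the stated supports.

The stable manifold is $\{x=0,\ |y|<\pi\}$. Thus $\ell_2=0$ and $\ell_1$ has constant sign, which gives $\kappa_2=0$ and $\kappa_1>0$. Finally, $\nabla V_1(0)=(0,\varsigma)$, so
$$w_1=-\frac{\varsigma\delta}{\sqrt{4+\delta^2}} .$$
Theorem 1(3) now gives part 3. $\square$
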